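# The number of jumps needed in a martingale bound for the entropy on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Kulik–Tymoshkevych martingale bound for the entropy of $f^2$ is dominated by a Dirichlet integral with a locally integrable weight. For an absolutely continuous measure on $\mathbb R^d$ and a jumping filtration not depending on $f$, this forces at least $d/2$ jumps almost surely. For the standard Gaussian measure, $\lceil d/2\rceil$ jumps suffice, with the constant weight $21$. For a positive smooth density, a suitable trimmed filtration exists exactly when $d\le2$. For such densities and $k\le d$ jumps, we also find the fastest admissible growth of the cost of a jump.

**Keywords.** Martingale, entropy, log-Sobolev inequality, trimmed filtration, jumping filtration

**MSC.** 39B62, 60E15, 60G44

## 1 Introduction

For a probability measure $\mu$ on $\mathbb R^d$ and a function $g\ge0$, write $\mu(g)=\int g\,d\mu$ and $\operatorname{Ent}_\mu g=\mu(g\log g)-\mu(g)\log\mu(g)$. A *weighted log-Sobolev inequality* with a weight $K\ge0$ states that
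$$\operatorname{Ent}_\mu f^2\le\int K|\nabla f|^2\,d\mu,\qquad f\in C_c^\infty(\mathbb R^d).\tag{1}$$
By Gross's theorem [6], the standard Gaussian measure $\gamma_d$ satisfies (1) with $K=2$.

Kulik and Tymoshkevych [10] proposed to derive (1) from the bound
$$\operatorname{Ent}_\mu g\le\mathbf E\int\frac{d\langle M\rangle_t}{M_{t-}},\qquad M_t=\mathbf E[g\mid\mathcal F_t].\tag{2}$$
They use a *trimmed filtration*, built from an increasing right-continuous family of closed sets $D_t$ whose measure grows continuously from $0$ to $1$. The point $x$ is disclosed at the time $\tau(x)=\inf\{t:x\in D_t\}$; earlier, one only knows that $x\notin D_t$. If $G_t$ is the $\mu$-average of $g$ outside $D_t$, then (2) becomes
$$\operatorname{Ent}_\mu g\le\int\frac{(g(x)-G_{\tau(x)})^2}{G_{\tau(x)}}\,\mu(dx).\tag{3}$$
They deduce (1) on the line and express the expectation that the approach extends to higher dimensions.

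We determine how far it extends, by asking when the right-hand side of (2), with $g=f^2$, is dominated by that of (1). A trimmed filtration has one jump, and we allow several. In Section 2 we prove that, for absolutely continuous $\mu$ and locally integrable $K$, a jumping filtration must have at least $d/2$ jumps almost surely. In Section 3 we show that $\lceil d/2\rceil$ jumps suffice for $\gamma_d$, with $K=21$ in every dimension. In particular, (3) yields the Gaussian log-Sobolev inequality in the plane, while for $d\ge3$ no choice of the regions $D_t$ works.

The bound (2) charges a cost $(r-1)^2$ for a jump of $M$ by a factor $r$, and it can be improved by using a cost of slower growth. In Sections 4 and 5 we find exactly which growth is admissible with $k\le d$ jumps. For a positive smooth density and a locally integrable weight, the threshold is $r^{1+2k/d}$. For $\gamma_d$ and a constant weight, it is
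$$r^{d/(d-k)}\quad\text{if }k\le d/2,\qquad\qquad r^{1+2k/d}\quad\text{if }d/2\le k\le d.$$
These thresholds are attained, even when $k$ does not divide $d$. Our lower bounds concern a filtration chosen independently of $f$ and applied to $f^2$ itself. They do not exclude arguments that import a separate inequality on the boundaries of the $D_t$, as the symmetrization step of [10] does.

The martingale approach goes back to Capitaine, Hsu and Ledoux [3]. Versions with jumps appear in [1, 13, 14], where the gradient is a difference or chaos operator, and the choice of a filtration is central to the localization schemes of [4]. We know of no earlier multidimensional estimate for (3), or lower bound on the number of jumps. We claim no novelty for the resulting inequalities (1); the new results are the stronger estimates for the martingale bounds and their sharpness. For $k=1$, the local threshold corresponds to the power $|f|^{2+4/d}$ in the inequalities of Ladyzhenskaya [11] and Moser [12].

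### 1.1 Jumping filtrations and the cost of a jump

Let $\{\mathcal F_t,t\ge0\}$ be a complete right-continuous filtration with degenerate $\mathcal F_0$, on an arbitrary probability space. Following Jacod and Skorohod [9], call it *jumping* if there are stopping times $0=T_0\le T_1\le\cdots$, tending to infinity and strictly increasing while finite, such that $\mathcal F_t$ and $\mathcal F_{T_n}$ coincide on $\{T_n\le t<T_{n+1}\}$ up to null sets. All martingales of such a filtration have locally finite variation [9].

A *scheme* for $\mu$ consists of such a filtration, the times $T_n$, and an $\mathcal F_\infty$-measurable vector $X$ with law $\mu$. Its *number of jumps* is $N=\#\{n\ge1:T_n<\infty\}$, and it is a *$k$-jump scheme* if $N\le k$ a.s. After a deterministic change of time, a trimmed filtration is a one-jump scheme with $T_1=\tau$ (cf. [7]).

A *cost* is a continuous convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(r)=O((r-1)^2)$ as $r\to1$. For bounded $g\ge0$, let $M_t=\mathbf E[g(X)\mid\mathcal F_t]$ and $R_t=M_t/M_{t-}$, with $0/0=1$, and put
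$$\mathcal B_\Psi(g)=\mathbf E\sum_{t>0}M_{t-}\Psi(R_t).$$
By convexity, $\mathcal B_\Psi(g+\delta)\uparrow\mathcal B_\Psi(g)$ as $\delta\downarrow0$. We write $\mathcal B_\alpha$ for the functionals with the costs
$$\Psi_0(r)=r\log r-r+1,\qquad\Psi_\alpha(r)=r\,\frac{r^\alpha-1}{\alpha}-r+1,\quad\alpha>0.$$
Since $M$ has no continuous martingale part, Itô's formula, applied first to $g+\delta$, gives
$$\operatorname{Ent}_\mu g=\mathcal B_0(g)\le\mathcal B_\alpha(g).\tag{4}$$
Here $\Psi_1(r)=(r-1)^2$, so $\mathcal B_1(g)$ is the right-hand side of (2). The property that we study is
$$\mathcal B_\Psi(f^2)\le\int K|\nabla f|^2\,d\mu,\qquad f\in C_c^\infty(\mathbb R^d).\tag{5}$$
When proving (5), we may replace $f$ by $\sqrt{f^2+\delta}$, and so assume that $f$ is bounded below by a positive constant.

## 2 A lower bound for the number of jumps

If $g$ is concentrated on a small set containing $X$, then $M$ has to grow by a large factor. The next lemma bounds its growth between the times $T_n$ independently of $g$. Put $\psi(r)=\Psi(r)/r$ for $r\ge1$ and $\psi(r)=0$ for $r<1$. This function is nondecreasing by convexity.

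**Lemma 1.** *For every scheme and every $k\ge1$ there is a random variable $S\in(0,1]$ such that, for all costs and all bounded $g\ge0$ with $\mu(g)>0$,*
$$\mathcal B_\Psi(g)\ge\mathbf E\Big[g(X)\,\psi\Big(\big(S\,g(X)/\mu(g)\big)^{1/k}\Big);\,N\le k\Big].\tag{6}$$
*If $N\le k$ a.s., then*
$$\mathbf P(S\le s)\le ks\log^{k-1}(1/s),\qquad0<s\le1/e.\tag{7}$$

*Proof.* Let $\pi_n$ be the conditional law of $T_{n+1}$ given $\mathcal F_{T_n}$. Put $S_n=\pi_n([T_{n+1},\infty])$ and $S=S_0\cdots S_k$. The variable $S_n$ is $\mathcal F_{T_{n+1}}$-measurable and satisfies
$$\mathbf P(S_n\le s\mid\mathcal F_{T_n})\le s,\qquad s\in[0,1].\tag{8}$$
In particular, $S>0$ a.s.

Fix $t$. On $\{T_n\le t<T_{n+1}\}$, the variable $M_t$ equals an $\mathcal F_{T_n}$-measurable variable $Z\ge0$. By optional sampling, on this event
$$M_{T_n}=\mathbf E[M_{t\vee T_n}\mid\mathcal F_{T_n}]\ge Z\,\pi_n((t,\infty])\ge M_tS_n.$$
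Letting $t\uparrow T_{n+1}$ along the rationals gives $S_nM_{T_{n+1}-}\le M_{T_n}$ on $\{T_n<\infty\}$, where $M_{\infty-}=g(X)$. On $\{N\le k,\ g(X)>0\}$, neither $M$ nor $M_-$ vanishes, and multiplication of these inequalities gives
$$S\,g(X)\le\mu(g)(R^*)^k,\qquad R^*=\max(1,R_{T_1},\dots,R_{T_N}).$$
Because $R_{T_n}$ is $\mathcal F_{T_n}$-measurable,
$$\mathcal B_\Psi(g)\ge\sum_{n\ge1}\mathbf E[M_{T_n}\psi(R_{T_n});\,T_n<\infty]=\mathbf E\Big[g(X)\sum_{n=1}^N\psi(R_{T_n})\Big].$$
On $\{N\le k\}$ the last sum is at least $\psi(R^*)$, which proves (6).

If $N\le k$ a.s., then $S_k=1$. By (8) and induction, $S$ then stochastically dominates a product of $k$ independent uniform variables. The distribution function of this product is $s\sum_{j<k}\log^j(1/s)/j!$, whence (7). $\square$

**Theorem 1.** *Let $\mu$ be absolutely continuous, let $K$ be locally $\mu$-integrable, and suppose that a scheme satisfies (5). Let $k\ge1$.*

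*(a) If $\mathbf P(N\le k)>0$, then $\Psi(r)=O(r^{1+2k/d})$ as $r\to\infty$. In particular, if $\Psi=\Psi_1$, then $N\ge d/2$ a.s.*

*(b) If $\mu=\gamma_d$, $K(x)=C(1+|x|^2)^\beta$ with $\beta\ge0$, and $N\le k<d$ a.s., then also $\Psi(r)=O(r^{1+(1+\beta)k/(d-k)})$.*

*Proof.* Tile $\mathbb R^d$ by cubes $Q$ of side $\varepsilon\le1$, and let $Q(x)$ be the cube containing $x$. Choose smooth $f_Q$ with $1_Q\le f_Q\le1_{3Q}$ and $|\nabla f_Q|\le C/\varepsilon$. Suppose that a bounded set $\Sigma$, an event $\Gamma$ and a number $r$ satisfy
$$N\le k,\qquad X\in\Sigma,\qquad S\ge r^k\mu(3Q(X))\qquad\text{on }\Gamma.$$
Apply (5) and (6) to $f_Q^2$ and sum over the cubes of positive measure that meet $\Sigma$. Since the cubes $3Q$ have bounded overlap,
$$\mathbf P(\Gamma)\,\psi(r)\le C\varepsilon^{-2}\int_{\operatorname{dist}(x,\Sigma)\le2\sqrt d\,\varepsilon}K\,d\mu.\tag{9}$$

(a) By the maximal theorem, $m(x)=\sup_{\rho>0}\rho^{-d}\mu(B(x,\rho))$ is finite Lebesgue-a.e., and hence $\mu$-a.e. Thus, for some $L$, the event
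$$\Gamma=\{N\le k,\ |X|\le L,\ m(X)\le L,\ S\ge1/L\}$$
has positive probability. Then (9), with $\Sigma=\{|x|\le L\}$, gives $\psi(c\varepsilon^{-d/k})\le C\varepsilon^{-2}$ for all $\varepsilon\le1$, as required. For $\Psi_1$ this excludes $1\le k<d/2$. Also $N\ge1$ a.s., because $X$ is a.s. constant on $\{N=0\}$.

(b) For large $L$, take $\varepsilon=1/L$ and $\Sigma=\{L\le|x|\le L+1/L\}$. Both $\Sigma$ and its neighborhood in (9) have measure of order $L^{d-2}e^{-L^2/2}$. Put $s=\delta L^{d-2k}e^{-L^2/2}$. For a small fixed $\delta$ and all large $L$, (7) gives
$$\mathbf P(S\le s)\le k\delta L^{d-2}e^{-L^2/2}\le\tfrac12\gamma_d(\Sigma).$$
Hence $\Gamma=\{X\in\Sigma,\ S>s\}$ has probability at least $\gamma_d(\Sigma)/2$. Every cube meeting $\Sigma$ satisfies $\gamma_d(3Q)\le CL^{-d}e^{-L^2/2}$, so we can take $r^k=cL^{2(d-k)}$. Now (9) gives $\psi(c'L^{2(d-k)/k})\le CL^{2+2\beta}$, which is the claim. $\square$

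## 3 Trimming by disks and a dimension-free Gaussian bound

We begin with two inequalities on the half-line. The first is the estimate in [10, Proposition 1]. The second is what allows a jump to carry an additional dimension.

**Lemma 2.** *Let $F>0$ be locally absolutely continuous on $(0,\infty)$, bounded, and bounded away from zero. Put*
$$G(t)=e^t\int_t^\infty F^2(s)e^{-s}\,ds,\qquad z=F^2/G,\qquad U=F\,(z-1).$$
*If $t$ is a standard exponential variable and $\omega\ge0$ is nondecreasing, then*
$$\mathbf E[G(z-1)^2]\le4\,\mathbf E[t(F')^2],\qquad\mathbf E[\omega U^2]\le16\,\mathbf E[\omega(F')^2].$$

*Proof.* Let $H=e^{-t}(F^2-G)^2/G$. Since $G'=-G(z-1)$, differentiation gives $H'=e^{-t}(U^2+4UF')$. Also $H(\infty)=0$. For $a>0$ with $I(a)=\int_a^\infty(F')^2e^{-t}dt<\infty$, we therefore have
$$H(a)+\int_a^\infty U^2e^{-t}dt=-4\int_a^\infty UF'e^{-t}dt.$$
The inequalities $-4UF'\le U^2+4(F')^2$ and $-4UF'\le\frac12U^2+8(F')^2$ give, respectively,
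$$H(a)\le4I(a),\qquad\int_a^\infty U^2e^{-t}dt\le16I(a).$$
Integrate the first in $a$. For the second, write $\omega$ as a mixture of indicators of half-lines. $\square$

Trimmings can be performed one after another. Let $t_1,\eta_1,\dots,t_k,\eta_k$ be independent, with $t_i$ standard exponential and $\eta_i$ of law $\nu$. Put $\xi_i=(t_i,\eta_i)$ and $T_i=t_1+\dots+t_i$. The completed natural filtration of the marked points $(T_i,\eta_i)$ is jumping, with $N=k$.

For a function $f$ of $\xi_1,\dots,\xi_k$, let $f_i=\mathbf E[f^2\mid\xi_1,\dots,\xi_i]^{1/2}$. Freeze $\xi_1,\dots,\xi_{i-1}$ and put $F_i(t)=\|f_i(t,\cdot)\|_2$; here and below, $\|\cdot\|_p$ is the norm of $L_p(\nu)$. Define $G_i$ from $F_i$ as in Lemma 2. The martingale of $f^2$ equals $G_i(t-T_{i-1})$ on $[T_{i-1},T_i)$. Thus it jumps only at the times $T_i$, and
$$M_{T_i-}=G_i(t_i),\qquad M_{T_i}=f_i^2.\tag{10}$$

We also need two standard Gaussian estimates. Let $f$ be bounded and Lipschitz, $\phi=f-\gamma_d(f)$, $W=1+|x|^2$, and $\beta\ge0$. Then
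$$\gamma_d(\phi^2)\le\gamma_d(|\nabla f|^2),\qquad\gamma_d(|x|^2W^\beta\phi^2)\le(2d+4\beta)\gamma_d(W^\beta\phi^2)+4\gamma_d\big(W^\beta(\partial_rf)^2\big),\tag{11}$$
where $\partial_r$ is the radial derivative. The first is the Poincaré inequality. The second follows from $\gamma_d(|x|^2W^\beta\phi^2)=\gamma_d(\operatorname{div}(xW^\beta\phi^2))$ and $2|x|\phi\,\partial_rf\le\frac12|x|^2\phi^2+2(\partial_rf)^2$.

**Theorem 2.** *For every $d\ge1$ there is a $\lceil d/2\rceil$-jump scheme for $\gamma_d$ such that*
$$\mathcal B_1(f^2)\le21\int|\nabla f|^2\,d\gamma_d$$
*for all bounded Lipschitz $f$. For $d=2$, it is the trimmed filtration of the centered disks.*

*Proof.* We first prove a Gagliardo–Nirenberg inequality on the circle. If $\nu$ is uniform and $u$ is Lipschitz, then
$$\operatorname{Var}_\nu(u^2)\le b\,\|u\|_2^3\|u'\|_2,\qquad b=2\pi/\sqrt3.\tag{12}$$
Indeed, assume that $\|u\|_2=1$ and, after a rotation, that $u^2(0)\le1$. Put $\Xi(\theta)=\frac1{2\pi}\int_0^\theta u^2-\frac12$, so that $\nu(u^2\Xi^2)=1/12$. Then
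$$\nu(u^4)=\int_0^{2\pi}u^2\,d\Xi=u^2(0)-2\int_0^{2\pi}uu'\,\Xi\,d\theta\le1+\frac{4\pi}{\sqrt{12}}\|u'\|_2.$$

Let $d=2$ and $\inf f>0$. The variable $t=|x|^2/2$ is standard exponential and independent of the polar angle $\theta$. For fixed $t$, regard $f$ as a function of $\theta$ and put
$$F=\|f\|_2,\quad m=\nu(f),\quad\sigma=\|f-m\|_2,\quad A=\|\partial_\theta f\|_2,\quad V=\operatorname{Var}_\nu(f^2)/F^2.$$
Split $\mathcal E=\gamma_2(|\nabla f|^2)$ into its radial and angular parts $\mathcal E_r$ and $\mathcal E_\theta$. Then $\mathbf E[2t(F')^2]\le\mathcal E_r$ and $\mathbf E[A^2/(2t)]=\mathcal E_\theta$. By (10),
$$\mathcal B_1(f^2)=\mathbf E[G(z-1)^2]+\mathbf E[(z-1)V]+\mathbf EV.$$
By Lemma 2, the first term is at most $2\mathcal E_r$. By (12), $V\le bFA$, so Lemma 2 also gives
$$\mathbf E[(z-1)V]\le b\,\mathbf E[|U|A]\le b\big(\mathbf E[2tU^2]\,\mathcal E_\theta\big)^{1/2}\le4b(\mathcal E_r\mathcal E_\theta)^{1/2}\le2b\,\mathcal E.$$
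For the third term, write $f^2=m^2+2m(f-m)+(f-m)^2$ and apply (12) to $f-m$. Since $m^2+\sigma^2=F^2$,
$$\operatorname{Var}_\nu(f^2)^{1/2}\le2m\sigma+\sigma(b\sigma A)^{1/2}\le F(4\sigma^2+b\sigma A)^{1/2}.$$
As $\sigma\le\|f-\gamma_2(f)\|_2$, (11) gives $\mathbf E\sigma^2\le\mathcal E$ and $\mathbf E[2t\sigma^2]\le4(\mathcal E+\mathcal E_r)$. Hence
$$\mathbf EV\le4\mathcal E+2b\big((\mathcal E+\mathcal E_r)(\mathcal E-\mathcal E_r)\big)^{1/2}\le(4+2b)\mathcal E.$$
Altogether $\mathcal B_1(f^2)\le(6+4b)\mathcal E$, and $6+4b<21$.

For $d=2k$, let $\xi_i$ be the coordinates $(t,\theta)$ in the $i$th coordinate plane. By (10), the contribution of the $i$th jump is the expectation of the planar functional of $f_i^2$. As in the usual tensorization argument, the gradient in that plane satisfies $|\nabla_if_i|^2\le\mathbf E[|\nabla_if|^2\mid\xi_1,\dots,\xi_i]$. Summation over $i$ gives the claim. For odd $d$, add one independent Gaussian coordinate. $\square$

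The constant is of the correct order. In any scheme $\mathcal B_1(g)\ge\operatorname{Var}_\mu(g)/\sup g$. Taking $f=1+\varepsilon\phi$, where $\phi$ is a truncation of $x_1$, shows that no scheme gives a constant below $4$. We do not determine the best constant in $[4,21]$.

## 4 The optimal growth of the cost

We now show that the two obstructions in Theorem 1 are the only ones for the Gaussian measure when $k\le d$. Each jump will disclose $d/k$ dimensions: one real coordinate and every $k$th binary digit of $d-k$ others.

**Theorem 3.** *Let $1\le k\le d$, $\beta\ge0$, and*
$$\alpha=\min\Big\{\frac{2k}d,\ \frac{(1+\beta)k}{d-k}\Big\},$$
*where the second entry is $\infty$ if $k=d$. For a cost $\Psi$, some $k$-jump scheme for $\gamma_d$ satisfies (5) with a weight $C(1+|x|^2)^\beta$ if and only if $\Psi(r)=O(r^{1+\alpha})$ as $r\to\infty$. For $k=1$, the scheme can be chosen to be a trimmed filtration.*

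*Proof.* Necessity is Theorem 1. A cost of growth $O(r^{1+\alpha})$ is at most a multiple of $\Psi_\alpha$, so it remains to treat $\Psi_\alpha$. Constants below depend on $d,k,\beta$, and $\asymp$ denotes comparability up to such constants. We assume that $f$ is smooth, bounded, Lipschitz, and bounded below by a positive constant.

*Step 1: coordinates.* Let $\Theta_0$ be a bi-Lipschitz map of $[0,1]^d$ onto the unit ball. Let $\Theta_1,\dots,\Theta_{2d}:[0,1]^{d-1}\to S^{d-1}$ be the radial projections of the affinely parametrized faces of $[-1,1]^d$. Under a measure $\mathbf P^0$, take independent variables: $J$ uniform on $\{0,\dots,2d\}$, standard exponential $t_1,\dots,t_k$, and $y$ uniform on $[0,1]^{d-k}$.

If $J=0$, put $w=1$ and $x=\Theta_0(e^{-t_1},\dots,e^{-t_k},y)$. If $J\ge1$, put $w=1+t_1$ and
$$v_i=-\frac1w\log\big(e^{-w}+(1-e^{-w})e^{-t_i}\big),\qquad2\le i\le k,$$
$$u=\frac12+t_1\Big(1+\sum_{i=2}^kv_i\Big)+\Big(\frac d2-k\Big)\log\Big(1+\frac{t_1}d\Big),\qquad x=\sqrt{2u}\;\Theta_J(v_2,\dots,v_k,y).$$

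Consider $J\ge1$. Given $t_1$, the map $t_i\mapsto v_i$ is a bijection onto $(0,1)$, and $v_i$ has density $we^{-wv}/(1-e^{-w})$. With $v=(v_2,\dots,v_k)$ fixed, $\partial u/\partial t_1\in[\frac12,k+\frac12]$. Thus $t_1\mapsto u$ is a bijection onto $(\frac12,\infty)$, and $u\asymp w$. The density of $(u,v,y)$ is comparable to
$$w^{k-1}e^{-t_1(1+\sum v_i)}\asymp w^{k-1}w^{d/2-k}e^{-u}\asymp u^{d/2-1}e^{-u},$$
and hence to the density of $\gamma_d$ in these coordinates. On $\{J=0\}$, the law of $x$ is comparable to Lebesgue measure on the ball.

Up to null sets, we can therefore identify the parameter space with $\mathbb R^d$, and $d\mathbf P^0/d\gamma_d\asymp1$. Moreover, in the variables $(t_1,\dots,t_k,y)$,
$$w\asymp1+|x|^2,\qquad|\partial_{t_i}x|\le Cw^{-1/2},\qquad|\partial_yx|\le Cw^{1/2}.\tag{13}$$
This is clear for $J=0$. For $J\ge1$, the derivatives of $wv_i$ in $t_1$ and $t_i$ lie in $[0,1]$. Hence $|\partial_{t_j}v_i|\le1/w$ and $|\partial_{t_j}u|\le C$, which gives (13).

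*Step 2: the scheme.* Let $\nu$ be the uniform product measure on the sequences with letters in $\{0,1\}^{d-k}$. Let the $\ell$th letter of $\eta_i$ consist of the binary digits in position $(\ell-1)k+i$ of the coordinates of $y$. Under $\mathbf P^0$, the sequences $\eta_1,\dots,\eta_k$ are independent with law $\nu$.

On $(\mathbb R^d,\gamma_d)$, take the filtration that discloses $\xi_i=(t_i,\eta_i)$ at $T_i=t_1+\dots+t_i$, and discloses $J$ at $T_1$. This is a $k$-jump scheme. For $k=1$, the variable $u$ is a function of $t_1$, and we obtain the trimmed filtration of the regions
$$D_s=\Theta_0\big([e^{-s},1]\times[0,1]^{d-1}\big)\cup\{1\le|x|^2\le2u(s)\}.$$

Define $f_i,F_i,G_i$ as in Section 3, under $\mathbf P^0$ and conditionally on $J$. The $\mathbf P^0$-martingale of $f^2$ satisfies (10), except that its value at $T_1-$ is the average of $G_1(t_1)$ over $J$. This average is at least $G_1(t_1)/(2d+1)$. By Bayes' formula, the $\gamma_d$-martingale $M$ is comparable to the $\mathbf P^0$-martingale and also jumps only at the $T_i$. Thus, for a constant $\Lambda\ge1$,
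$$M_{T_i}\le\Lambda f_i^2,\qquad R_{T_i}\le\Lambda f_i^2/G_i.$$
We have $\Psi_\alpha\le C\Psi_0$ on $[0,16\Lambda]$ and $\Psi_\alpha(r)\le Cr^{1+\alpha}$ for larger $r$. With $p=2+2\alpha$, (4) gives
$$\mathcal B_\alpha(f^2)\le C\operatorname{Ent}_{\gamma_d}f^2+C\sum_{i=1}^k\mathbf E^0\big[f_i^pG_i^{-\alpha};\,f_i^2>16G_i\big].\tag{14}$$
The entropy is bounded by (4) and Theorem 2. It remains to estimate each summand.

*Step 3: interpolation in the digits.* Put $\kappa=\alpha(d-k)/k$. The definition of $\alpha$ gives
$$\alpha+\kappa\le2,\qquad\kappa\le1+\beta.\tag{15}$$
Suppose first that $k<d$. For fixed $J,t_1,\dots,t_k$, let $h$ be a sufficiently large constant multiple of the maximal function of $|\nabla_yf|$ on the cube. The standard pointwise Sobolev inequality (see [8]) and the maximal theorem give
$$|f(y)-f(y')|\le|y-y'|\big(h(y)+h(y')\big),\qquad\int h^2dy\le C\int|\nabla_yf|^2dy,\tag{16}$$
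where $h=\infty$ on the exceptional null set. Let $h_i=\mathbf E^0[h^2\mid J,\xi_1,\dots,\xi_i]^{1/2}$. Freeze $J,\xi_1,\dots,\xi_{i-1},t_i$, and put
$$\sigma=\|f_i-\nu(f_i)\|_2,\qquad A=\|h_i\|_2.$$

Changing $\eta_i$ after its first $\ell$ letters moves $y$ by at most $\sqrt d\,2^{-k\ell}$. If $\eta$ and $\eta'$ share their first $\ell$ letters, then (16) and Minkowski's inequality in $\xi_{i+1},\dots,\xi_k$ give
$$|f_i(\eta)-f_i(\eta')|\le C2^{-k\ell}\big(h_i(\eta)+h_i(\eta')\big).$$
Let $E_\ell$ be the $\nu$-conditional expectation given the first $\ell$ letters, and let $\Delta_\ell=E_{\ell+1}f_i-E_\ell f_i$. Then
$$\|\Delta_\ell\|_2\le\|f_i-E_\ell f_i\|_2\le\min(\sigma,C2^{-k\ell}A).$$
The function $\Delta_\ell$ is constant on sets of measure $2^{-(d-k)(\ell+1)}$, and $(d-k)(\frac12-\frac1p)=k\kappa/p$. Hence $\|\Delta_\ell\|_p\le C2^{k\ell\kappa/p}\|\Delta_\ell\|_2$. Since $0<\kappa/p<1$, summing two geometric series gives
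$$\|f_i-\nu(f_i)\|_p^p\le C\Big(\sum_{\ell\ge0}2^{k\ell\kappa/p}\min(\sigma,2^{-k\ell}A)\Big)^p\le C\sigma^{p-\kappa}A^\kappa.\tag{17}$$
If $k=d$, there are no digits. We then put $\sigma=A=0$ and omit the terms containing them.

*Step 4: the large jumps.* Write $F,G,z,U$ for the functions of Lemma 2 associated with $F_i$. If $f_i^2>16G$ and $f_i\le2F$, then $z>4$, and $\alpha\le2$ gives
$$f_i^pG^{-\alpha}\le2^pF^2z^\alpha\le CU^2.$$
If $f_i>2F$, then $f_i\le2(f_i-\nu(f_i))$. Using (17) and $\sigma\le F$, we obtain
$$\nu\big(f_i^pG^{-\alpha};\,f_i^2>16G\big)\le CU^2+Cz^\alpha\sigma^{2-\kappa}A^\kappa.$$
Put $a=(1+z)\sigma$, so that $a\le2\sigma+|U|$. By (15), Young's inequality and $w\ge1$,
$$z^\alpha\sigma^{2-\kappa}A^\kappa\le a^{2-\kappa}A^\kappa\le w^{\kappa-1}(wa^2+A^2/w)\le w^{\beta+1}a^2+w^{\beta-1}A^2.$$
The $i$th summand in (14) is therefore at most
$$C\,\mathbf E^0\big[w^{\beta+1}U^2+w^{\beta-1}A^2+w^{\beta+1}\sigma^2\big].$$

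Let $\mathcal E_\beta=\gamma_d(W^\beta|\nabla f|^2)$. The weight $w$ depends only on $J$ and $t_1$. With the earlier variables frozen, it is a nondecreasing function of $t_i$, constant if $i\ge2$. Lemma 2, the Cauchy inequality and (13) give
$$\mathbf E^0[w^{\beta+1}U^2]\le16\,\mathbf E^0[w^{\beta+1}(F')^2]\le16\,\mathbf E^0[w^{\beta+1}(\partial_{t_i}f)^2]\le C\mathcal E_\beta.$$
By (16) and (13),
$$\mathbf E^0[w^{\beta-1}A^2]\le C\,\mathbf E^0[w^{\beta-1}|\nabla_yf|^2]\le C\mathcal E_\beta.$$
Finally, let $\phi=f-\gamma_d(f)$. We have $\sigma\le\|f_i-\gamma_d(f)\|_2$ and $(f_i-\gamma_d(f))^2\le\mathbf E^0[\phi^2\mid J,\xi_1,\dots,\xi_i]$. Thus
$$\mathbf E^0[w^{\beta+1}\sigma^2]\le C\gamma_d(W^{\beta+1}\phi^2)\le C\mathcal E_\beta.$$
The last step uses both parts of (11) and the bound $W^\beta\le\varepsilon W^{\beta+1}+C_\varepsilon$ with small $\varepsilon$. Substitution into (14) completes the proof. $\square$

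## 5 A corollary for smooth densities

Any two probability measures on $\mathbb R^d$ with positive $C^\infty$ densities are images of one another under a $C^\infty$ diffeomorphism. This is the theorem of Greene and Shiohama [5] for volume forms of equal finite volume. It transfers the preceding construction to all such measures.

**Theorem 4.** *Let $\mu$ have a positive $C^\infty$ density on $\mathbb R^d$, let $1\le k\le d$, and let $\Psi$ be a cost. The following are equivalent.*

*(i) Some $k$-jump scheme satisfies (5) with a locally integrable weight.*

*(ii) Some $k$-jump scheme, which for $k=1$ is a trimmed filtration, satisfies (5) with a continuous weight.*

*(iii) $\Psi(r)=O(r^{1+2k/d})$ as $r\to\infty$.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 1(a). Assume (iii) and apply Theorem 3 with $\beta=1$, for which $\alpha=2k/d$. Let $\Phi$ be a diffeomorphism taking $\gamma_d$ to $\mu$, and replace $X$ by $\Phi(X)$. Applying the Gaussian inequality to $f\circ\Phi$ gives (5) with
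$$K(\Phi(x))=C(1+|x|^2)\|D\Phi(x)\|^2.$$
For $k=1$, the sets $\Phi(D_s)$ are trimmed regions for $\mu$. $\square$

Take $k=1$ and $\Psi=\Psi_1$. For such $\mu$, the right-hand side of (3) with $g=f^2$ admits the bound (5), for some trimming and some locally integrable weight, exactly when $d\le2$. For $d\ge3$, a trimmed filtration still works if the estimate $\log r\le r-1$ behind (2) is replaced by $\log r\le\frac d2(r^{2/d}-1)$, and no cost of faster growth can be used.
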